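# How Many Hidden Units of an Incremental Random Neural Network Can Be Non-random?

Claude

*Autonomous unpublished manuscript*

**Abstract** An incremental radial basis function (RBF) network whose hidden units are drawn independently from a law of full support approximates every function in $L^2(R^d)$ with probability one. We ask how many of the units can be non-random before this property is lost. We find the exact answer in every dimension, for every Lipschitz activation with moderate decay. Some sampling law tolerates arbitrary units at the steps $n_1<n_2<\cdots$ if and only if $\sum_j(j^{-1}\log n_j)^2=\infty$. Thus one heavy-tailed law tolerates $(\log n)^2\log\log n$ arbitrary units among the first $n$, while no law tolerates $(\log n)^2(\log\log n)^{1+\varepsilon}$. For the Gaussian activation, one fixed list of that many extra units makes the network fail with probability one on each non-zero target. The same criterion holds for translation and dilation invariant (TDI) networks with even product activations.

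**Keywords** approximation; incremental neural networks; RBF networks; TDI networks; random hidden units; products of projections.

**MR(2020) Subject Classification** 41A30; 41A65; 68T07

## 1. Introduction

An RBF network approximates a function on $R^d$ by a linear combination of translates and dilates of one radial function. Let $G(x)=g(|x|)$ have norm one in $L^2(R^d)$. The normalized hidden units are

$$g_\lambda(x)=b^{-d/2}G\Big(\frac{x-a}{b}\Big),\qquad \lambda=(a,b)\in\Lambda=R^d\times(0,\infty).\tag{1}$$

An incremental network takes units $g_1,g_2,\ldots$ one at a time. It gives each unit the output weight that minimizes the current error, and never revises that weight. For a target $f$, the weights and the errors $e_n=f-\sum_{i\le n}\beta_ig_i$ satisfy

$$e_0=f,\qquad \beta_n=\langle e_{n-1},g_n\rangle,\qquad e_n=e_{n-1}-\beta_ng_n.\tag{2}$$

Huang, Chen and Siew [1] studied this scheme with random units on compact sets. Long, Li and Nan [2, Theorem 3.1] carried it to $L^2(R^d)$, for RBF units and for TDI units $G(\mathbf Ax+\Theta)$ with $\mathbf A$ diagonal. Their conclusion is that $e_n\to0$ with probability one.

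The argument in [2] uses randomness only through its Lemma 2.10, according to which every long stretch of the sequence comes close to any given unit. This recurrence survives when a sparse set of units is changed. Moreover, no step of (2) can increase the error. One would therefore expect that a few non-random units, placed by hand for example, do no harm. We ask how many are allowed.

The answer is that only about $(\log n)^2$ of the first $n$ are allowed. More exactly, a set of steps $n_1<n_2<\cdots$ can be tolerated by some sampling law if and only if

$$\sum_{j=1}^\infty\Big(\frac{\log n_j}{j}\Big)^2=\infty.\tag{3}$$

Within the class of activations that we treat, the criterion depends neither on the activation nor on the dimension. For independent identically distributed units, replacing some of them is the same as inserting new ones. So a very sparse list of additional units can destroy universal approximation.

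Recursion (2) is the Kaczmarz algorithm. Kwapień and Mycielski [3] studied its convergence in Hilbert space, including the case of independent random vectors. Haller and Szwarc [4] characterized the sequences along which it converges in terms of an infinite triangular matrix. Wang and Li [5] discuss a non-convergence result for incremental random networks, which is conditional on hypotheses about the error sequence itself.

For general orthogonal projections, Paszkiewicz [6] and Kopecká and Müller [7] constructed divergent products, choosing both the subspaces and their entire order. Sakai [8] proved convergence when finitely many projections recur with bounded gaps. The work closest to our question is that of Eskandari and Moslehian [9] (see also [10]). They insert a nested family of further projections at sparse times, and obtain norm convergence under an angle condition on the finite family. We know of no earlier threshold for the number of arbitrary steps that a random sequence can absorb.

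Two familiar ideas enter our proofs. The first is that slowly turning projections can drag a vector along with little loss. This is the Zeno effect in the form of Aharonov and Vardi [11], and it also underlies [6, 7]. We show that RBF units can drag a suitable function through all scales without changing its shape. The second is the bounding of a speed by a commutator, as in quantum dynamics [12]. We apply it to the logarithm of the covariance operator of the random units.

Section 2 contains the lemmas. Section 3 proves the criterion and its consequences, and Section 4 concludes.

## 2. Definitions and lemmas

All functions are real, except Fourier transforms. We write $\|\cdot\|$ for the norm of $L^2(R^d)$ and $\|\cdot\|_p$ for that of $L^p(R^d)$. The unitary operators

$$\tau_zu(x)=u(x-z),\qquad \delta_tu(x)=e^{td/2}u(e^tx)$$

map units to units. Also, $\|\delta_tu\|_p=e^{td(1/2-1/p)}\|u\|_p$. We use two conditions on the radial function $G$:

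**(A)** $G\in L^p\cap L^q$ for some $1\le p<2<q<\infty$.

**(B)** $G$ is Lipschitz, and $|G(x)|+|\nabla G(x)|\le C(1+|x|)^{-d-2}$ almost everywhere.

Condition (B) implies (A). It holds for the Gaussian, for the Mexican hat, and for every compactly supported Lipschitz activation.

Each step of (2) is an orthogonal projection, so

$$\sum_n\beta_n^2\le\|f\|^2.\tag{4}$$

The final error $\ell(f)=\lim_n\|e_n\|$ is a seminorm in $f$, and $\ell(f)\le\|f\|$.

**Definition 2.1** *A sequence of units is universal if $\ell(f)=0$ for all $f\in L^2(R^d)$.*

By separability, a random sequence is almost surely universal exactly when $\ell(f)=0$ almost surely for each fixed $f$.

**Definition 2.2** *An infinite set $S=\{n_1<n_2<\cdots\}$ of positive integers is thin if (3) holds, and thick otherwise. We write $m(n)=|S\cap[1,n]|$.*

If $m(n)\asymp(\log n)^2(\log\log n)^\alpha$, then $(\log n_j)^2\asymp j(\log j)^{-\alpha}$. Such a set is thin exactly when $\alpha\le1$.

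**Lemma 2.3** (Hardy's inequality and its dual [13]) *If $(c_i)$ is square summable, then so are the sequences $j^{-1}\sum_{i\le j}c_i$ and $\sum_{i\ge j}c_i/i$.*

**Lemma 2.4** ([14]; see [2, Lemma 2.5]) *The units (1) span a dense subspace of $L^2(R^d)$.*

**Lemma 2.5** *Let $S$ be thick and let $\kappa,\varepsilon>0$. There are real numbers $t_0,t_1,\ldots$ such that $t_n=t_{n-1}$ for $n\notin S$, and*

$$\sum_{n\ge1}(t_n-t_{n-1})^2\le\varepsilon^2,\qquad \sum_{n\ge1}e^{-\kappa t_n}\le\varepsilon^2.$$

**Proof** Put $\Delta_j=(4/\kappa)\sum_{i\ge j}i^{-2}\log n_i$. This sequence is non-increasing, and it is square summable by Lemma 2.3. Moreover,

$$\sum_{i\le j}\Delta_i\ge j\Delta_{j+1}\ge\frac4\kappa\cdot\frac{j}{j+1}\log n_{j+1}\ge\frac2\kappa\log n_{j+1}.$$

For a positive integer $N$, set $t_n=N+\sum_{i\le\max(N,m(n))}\Delta_i$. Since $n<n_{m(n)+1}$, we have $t_n\ge N+(2/\kappa)\log n$. The two sums in the lemma are therefore at most $\sum_{j>N}\Delta_j^2$ and $e^{-\kappa N}\sum n^{-2}$. Take $N$ large. □

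The next lemma supplies the function to be dragged. Its derivative under dilation is an average of units, each of which is orthogonal to it.

**Lemma 2.6** *Assume (A). There exist $v\in L^p\cap L^2$ with $\|v\|=1$, a random unit $U$, and a bounded real random variable $Y$, such that $\langle v,U\rangle=0$ always and*

$$\delta_tv-\delta_{t'}v=\int_{t'}^tE[Y\delta_sU]\,\mathrm ds\qquad(t,t'\in R).\tag{5}$$

**Proof** Let $\theta$ be uniform on the unit sphere, which is $\{-1,1\}$ when $d=1$. For $r\ge0$ put $H_r=E[\tau_{r\theta}G]$. This function is radial and belongs to $L^p\cap L^q$. Write $\widehat G(\xi)=F(|\xi|)$. Then

$$\widehat{H_r}(\xi)=J(r|\xi|)F(|\xi|),\qquad J(y)=E\cos(y\theta_1).$$

The normalized Bessel function $J$ is entire, satisfies $J(0)=1$, and has a first positive zero. In particular, $H_r\ne0$.

*Step 1. One of $H_1,H_2$ is not a multiple of a dilate of $H_0=G$.* Otherwise there are $\alpha,\alpha'>0$ and $k,k'\ne0$ such that

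$$F(\alpha y)=kJ(y)F(y),\qquad F(\alpha'y)=k'J(2y)F(y)\quad\text{a.e.}$$

Computing $F(\alpha\alpha'y)$ in both orders gives

$$J(\alpha'y)J(2y)=J(2\alpha y)J(y)$$

on a set of positive measure, and hence everywhere. Comparing first positive zeros gives $\max(\alpha',2)=\max(2\alpha,1)$. This common value must be $2\alpha$. Cancelling the factor $J(2\alpha y)$ leaves $J(\min(\alpha',2)y)=J(y)$, so $\alpha'=1$. But then $k'J(2y)=1$ on a set of positive measure, which is impossible.

*Step 2. Construction of $v$.* For a radial function $u$, put

$$\tilde u(s)=\omega^{1/2}e^{sd/2}u(x),\qquad |x|=e^s,$$

where $\omega$ is the measure of the unit sphere. This identifies the radial subspace of $L^2(R^d)$ isometrically with $L^2(R)$. It turns $\delta_t$ into the shift $\tilde u\mapsto\tilde u(\cdot+t)$. If $u\in L^p\cap L^q$, then Hölder's inequality gives $\int|u(x)||x|^{-d/2}\mathrm dx<\infty$, that is, $\tilde u\in L^1(R)$.

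By Step 1, we can choose two functions $H,H^*$ among the $H_r$ such that neither is a multiple of a dilate of the other. We shall define a non-zero radial function $h$ with $\int\tilde h=0$, and then define $v$ by

$$\tilde v(s)=\int_{-\infty}^s\tilde h.$$

If $\int\tilde H=0$, take $h=H$. Then $\int\tilde v\tilde H=\int\tilde v\tilde v'=0$. If instead $\int\tilde H^*=0$, take $h=H^*$ in the same way.

If neither integral vanishes, let $\phi,\psi$ be the multiples of $\tilde H,\tilde H^*$ with integral one. Let $\Phi,\Psi$ be their primitives that vanish at $-\infty$. The continuous function

$$t\longmapsto\int\Phi(s)\psi(s+t)\,\mathrm ds$$

tends to $1$ at $-\infty$ and to $0$ at $+\infty$. After shifting $\psi$ and $\Psi$, we may therefore assume that $\int\Phi\psi=1/2$. Integration by parts gives

$$\int\Psi\phi=\int\Phi\phi=\int\Psi\psi=\tfrac12.$$

Take $\tilde h=\phi-\psi$, which is non-zero by the choice of $H,H^*$. Then $\tilde v=\Phi-\Psi$, and $\int\tilde v\phi=\int\tilde v\psi=0$.

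*Step 3. Verification.* Since $\int\tilde h=0$, we have

$$v=\int_{-\infty}^0\delta_th\,\mathrm dt=-\int_0^\infty\delta_th\,\mathrm dt.$$

The first integral converges in $L^q$ and the second in $L^p$. Hence $0\ne v\in L^p\cap L^q\subset L^2$.

In every case $h$ is a linear combination of at most two functions $\delta_tH_r$, each orthogonal to $v$. As $v$ is radial, it is orthogonal to every unit $\delta_t\tau_{r\theta}G$ in these averages. Choose one of the averages at random, and then choose $\theta$ uniformly. This represents $h$ as $E[YU]$, with $Y$ bounded and $U\perp v$. Identity (5) follows from $\tilde v'=\tilde h$. Finally, divide $v$ and $Y$ by $\|v\|$. □

Fix $v,U,Y$ as in Lemma 2.6, and put $M=\sup|Y|$.

**Lemma 2.7** *Let $S$ be a set of positive integers, and let $t_0,t_1,\ldots$ be real numbers with $t_n=t_{n-1}$ for $n\notin S$. Let $z$ be a random point and let $(g_n)_{n\notin S}$ be random units. For $n\in S$ put*

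$$g_n=\tau_z\delta_{s_n}U_n,\tag{6}$$

*where $s_n$ is uniform between $t_{n-1}$ and $t_n$, and $(U_n,Y_n)$ is a copy of $(U,Y)$. All the $s_n$ and all the pairs $(U_n,Y_n)$ are taken independent of one another and of $(z,(g_n)_{n\notin S})$. Then $v_n=\tau_z\delta_{t_n}v$ satisfies*

$$E[1-\ell(v_0)]\le2M\Big(\sum_{n\in S}(t_n-t_{n-1})^2\Big)^{1/2}+\Big(\sum_{n\notin S}E\langle g_n,v_n\rangle^2\Big)^{1/2}.\tag{7}$$

**Proof** Run (2) with $f=v_0$, and put $\sigma_n=(E\beta_n^2)^{1/2}$. By (4), $\sum\sigma_n^2\le1$. Consider the increments

$$D_n=\langle e_n,v_n\rangle-\langle e_{n-1},v_{n-1}\rangle=\langle e_{n-1},v_n-v_{n-1}\rangle-\beta_n\langle g_n,v_n\rangle.$$

If $n\notin S$, the first term on the right vanishes. Thus $E|D_n|\le\sigma_n(E\langle g_n,v_n\rangle^2)^{1/2}$.

If $n\in S$, then $(s_n,U_n,Y_n)$ is independent of $(z,e_{n-1})$. By (5),

$$\langle e_{n-1},v_n-v_{n-1}\rangle=(t_n-t_{n-1})E[Y_n\beta_n\mid z,e_{n-1}].$$

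Since $U_n\perp v$, we also have

$$|\langle g_n,v_n\rangle|=|\langle\delta_{s_n}U_n,\delta_{t_n}v-\delta_{s_n}v\rangle|\le M|t_n-t_{n-1}|.$$

Hence $E|D_n|\le2M|t_n-t_{n-1}|\sigma_n$.

Now $\|e_n\|\ge\langle e_n,v_n\rangle\ge1-\sum_k|D_k|$ for every $n$. Taking expectations and using the Cauchy–Schwarz inequality gives (7). □

We turn to the tools for the opposite direction.

**Definition 2.8** *A probability law $\mu$ on $\Lambda$ is heavy-tailed if, for some $0<\gamma<d$, its density lies between two positive multiples of $(1+|a|+b)^{-d-1-\gamma}$.*

For any law $\mu$ of full support, define

$$Tu=\int\langle u,g_\lambda\rangle g_\lambda\,\mathrm d\mu(\lambda).$$

Then $0\le T\le I$. By Lemma 2.4 and the continuity of $\lambda\mapsto g_\lambda$, the operator $T$ is injective. So $X=-\log T$ is a non-negative self-adjoint operator. We show that every unit is concentrated in a part of its spectrum of bounded width.

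**Lemma 2.9** *Assume (B), and let $\mu$ be heavy-tailed. There are a constant $K$ and numbers $c_\lambda\ge0$ such that*

$$\|(X-c_\lambda)g_\lambda\|\le K\qquad\text{for all }\lambda\in\Lambda.\tag{8}$$

**Proof** Fix $\lambda=(a,b)$, and put

$$\rho=1+|a|+b,\qquad w=b^{d+1}\rho^{-d-1-\gamma}\le1.$$

Primes will refer to a second parameter $\lambda'$. The positive constants $c,C$ do not depend on $\lambda$. For $y\ge1$, let $P_y^-$ and $P_y^+$ be the spectral projections of $T$ for $[0,w/y]$ and $[wy,\infty)$. It suffices to prove

$$\|P_y^\pm g_\lambda\|\le Cy^{-c}.\tag{9}$$

Indeed, (9) says that the spectral measure of $g_\lambda$ for $X$ has uniformly exponential tails about $c_\lambda=-\log w$. This gives (8).

*The bound for $P_y^-$.* For $0<\eta\le1/2$, let

$$B=\{\lambda':|a'-a|\le\eta b,\ |b'-b|\le\eta b\}.$$

On $B$ we have $\rho'\le2\rho$, so $\mu(B)\ge c\eta^{d+1}w$. We also have $\|g_{\lambda'}-g_\lambda\|\le C\eta$ on $B$, because $G$, $\nabla G$ and $x\cdot\nabla G$ are square integrable. Averaging over $B$ gives, for every $u\in L^2$,

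$$|\langle u,g_\lambda\rangle|\le C\eta\|u\|+C(\eta^{d+1}w)^{-1/2}\langle Tu,u\rangle^{1/2}.$$

For $u=P_y^-g_\lambda$, this yields $\|u\|\le C\eta+C(\eta^{d+1}y)^{-1/2}$. Take $\eta=\frac12y^{-1/(d+3)}$.

*The bound for $P_y^+$.* Suppose that $\int u=0$ and $|u(x)|\le(1+|x|)^{-d-2}$. We first check the usual almost-orthogonality estimate

$$|\langle u,g_{\lambda'}\rangle|\le C(b')^{d/2}(\rho')^{-d-1}.\tag{10}$$

Put $k=(b')^{-d/2}g_{\lambda'}$, so that $\|k\|_1=\|G\|_1$. If $\rho'\le4$, then (10) is immediate. Otherwise, on the ball $\Omega=\{|x|\le\rho'/2\}$ we have $b'+|x-a'|\ge\rho'/4$. So (B) gives $|k|\le C(\rho')^{-d}$ and $|\nabla k|\le C(\rho')^{-d-1}$ there. In the decomposition

$$\int uk=\int_\Omega u\,(k-k(0))+\int_{\Omega^c}uk-k(0)\int_{\Omega^c}u,$$

each term is at most $C(\rho')^{-d-1}$ in absolute value. This proves (10).

Let $u_\lambda(x)=b^{-d/2}u((x-a)/b)$. Rescaling (10), we obtain

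$$\langle Tu_\lambda,u_\lambda\rangle\le Cb^{d+2}\int_\Lambda\frac{(b')^d\,\mathrm da'\,\mathrm db'}{(b+b'+|a-a'|)^{2d+2}(\rho')^{d+1+\gamma}}.$$

The region $\rho'\ge\rho/2$ contributes at most

$$Cb^{d+2}\rho^{-d-1-\gamma}\int_\Lambda(b+b'+|a-a'|)^{-d-2}\,\mathrm da'\,\mathrm db'\le Cw.$$

In the remaining region, $b+|a-a'|\ge\rho-\rho'\ge\rho/2$. Since $\gamma<d$, this region contributes at most

$$Cb^{d+2}\rho^{-2d-2}\int_{\rho'<\rho}(\rho')^{-1-\gamma}\,\mathrm da'\,\mathrm db'\le Cb^{d+2}\rho^{-d-2-\gamma}\le Cw.$$

Thus $\langle Tu_\lambda,u_\lambda\rangle\le Cw$, and so $\|P_y^+u_\lambda\|\le Cy^{-1/2}$.

For $N\ge1$, the function $G-N^{-d}G(\cdot/N)$ has integral zero and is bounded by $CN^2(1+|x|)^{-d-2}$. Its distance from $G$ is $N^{-d/2}$. Therefore

$$\|P_y^+g_\lambda\|\le N^{-d/2}+CN^2y^{-1/2}.$$

Taking $N=y^{1/8}$ completes the proof of (9). □

## 3. Main results and proof

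The first theorem needs no assumption on how the original units are generated.

**Theorem 3.1** *Assume (A), and let $S$ be thick. Let $(g_n)$ be any sequence of units, deterministic or random with any joint law. There are non-random units $(g_n^*)_{n\in S}$ such that, after $g_n$ is replaced by $g_n^*$ for $n\in S$,*

$$\sup_{\|f\|=1}\ \lim_{n\to\infty}\|e_n\|=1\qquad\text{with probability one.}$$

**Proof** Put $\kappa=d(2/p-1)>0$, and define $r\ge2$ by $1/r=1/p-1/2$. If $\|u\|\le1$, Young's inequality bounds the $L^r$ norm of $z\mapsto\langle u,\tau_z\delta_tv\rangle$ by $\|\delta_tv\|_p$. Hence, for $z$ uniform on $[0,1]^d$,

$$E\langle u,\tau_z\delta_tv\rangle^2\le\|v\|_p^2e^{-\kappa t}.\tag{11}$$

Partition $S$ into the sets

$$S_i=\{n_j:j\text{ is an odd multiple of }2^{i-1}\},\qquad i\ge1.$$

The $k$-th element of $S_i$ is $n_j$ with $j\le2^ik$, so each $S_i$ is thick. Let $(t^i_n)_{n\ge0}$ be given by Lemma 2.5 for $S_i$, with $\varepsilon=2^{-i}$.

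Choose points $z_i$ uniformly in $[0,1]^d$. For $n\in S_i$, replace $g_n$ by the unit (6) formed with $z_i$ and $(t_n^i)$. All these auxiliary choices are made independently of one another and of the original sequence.

Fix $i$. The units at the steps outside $S_i$, whether original or replaced, are independent of $z_i$. So (11) applies to each of them. For $f^i=\tau_{z_i}\delta_{t^i_0}v$, Lemma 2.7 gives

$$E[1-\ell(f^i)]\le(2M+\|v\|_p)2^{-i}.$$

The non-negative variables $1-\ell(f^i)$ thus have a finite sum almost surely. Hence $\ell(f^i)\to1$ almost surely, while $\|f^i\|=1$. By Fubini's theorem, we can fix the auxiliary choices so that this still holds for almost every original sequence. □

In the converse, both the exceptional units and the times at which they are used may depend on the past.

**Theorem 3.2** *Assume (B). Let $\mu$ be heavy-tailed, and let $S$ be thin with counting function $m$. Let $(g_n)$ be random units adapted to a filtration $(\mathcal F_n)$. Suppose that there are events $A_n\in\mathcal F_{n-1}$ such that:*

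*(i) outside $A_n$, the conditional law of $g_n$ given $\mathcal F_{n-1}$ is that of $g_\lambda$ with $\lambda\sim\mu$;*

*(ii) for every $n$, at most $m(n)$ of the events $A_1,\ldots,A_n$ occur.*

*Then $(g_n)$ is universal with probability one.*

**Proof** Fix $f$ with $\|f\|=1$, and suppose that $r=E\,\ell(f)^2>0$. Then $E\|e_k\|^2\ge r$ for all $k$. We shall show that $S$ is thick.

Call step $n$ exceptional if $A_n$ occurs. Let $\Delta_j$ be the expected absolute value of the weight at the $j$-th exceptional step. This weight is taken to be zero if there is no such step. By (4), $\sum\Delta_j^2\le1$.

For $L>0$, let $X_L=\min(X,L)$. By (2),

$$\langle X_Le_n,e_n\rangle-\langle X_Le_{n-1},e_{n-1}\rangle=-2\beta_n\langle X_Lg_n,e_{n-1}\rangle+\beta_n^2\langle X_Lg_n,g_n\rangle.\tag{12}$$

Outside $A_n$, the first term on the right has conditional expectation $-2\langle Te_{n-1},X_Le_{n-1}\rangle$. This is non-positive, because $T$ and $X_L$ are commuting positive operators.

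On $A_n$, we use (8). The function $s\mapsto\min(s,L)$ is 1-Lipschitz, so $\|(X_L-c)g_n\|\le K$ for some $c\ge0$. The first term on the right of (12) is then at most

$$-2c\beta_n^2+2K|\beta_n|\le2K|\beta_n|.$$

Summing (12) and using (ii), we get

$$E\langle X_Le_k,e_k\rangle\le L\,\vartheta(L)+2K\sum_{i\le j}\Delta_i\qquad(k\le n_j),\tag{13}$$

where

$$\vartheta(L)=\frac1L\Big(\langle X_Lf,f\rangle+\sum_{n\ge1}E\big[\beta_n^2\langle X_Lg_n,g_n\rangle\big]\Big).$$

The operators $X_L/L$ lie between $0$ and $I$, and tend strongly to zero as $L\to\infty$. By (4) and dominated convergence, $\vartheta(L)\to0$.

We next bound the left side of (13) from below. Outside $A_n$ we have $\langle Te_{n-1},e_{n-1}\rangle=E[\beta_n^2\mid\mathcal F_{n-1}]$. On $A_n$ we have $\langle Te_{n-1},e_{n-1}\rangle\le1$. Therefore

$$\sum_{k<n_j}E\langle Te_k,e_k\rangle\le1+j.$$

If $n_j\ge j^2$, then some $k<n_j$ satisfies $E\langle Te_k,e_k\rangle\le2n_j^{-1/2}$. The spectral theorem gives

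$$X_L\ge L(I-e^LT).\tag{14}$$

With $L=\frac14\log n_j$, it follows that $E\langle X_Le_k,e_k\rangle\ge L(r-2n_j^{-1/4})$.

Compare this with (13). For every large $j$, either $n_j<j^2$ or $rL/2\le2K\sum_{i\le j}\Delta_i$. In both cases,

$$\frac{\log n_j}{j}\le\frac{2\log j}{j}+\frac{16K}{r}\cdot\frac1j\sum_{i\le j}\Delta_i.$$

The right side is square summable by Lemma 2.3. This contradicts (3). Hence $\ell(f)=0$ almost surely. □

Say that a law $\mu$ *tolerates* $S$ if the following holds: whatever non-random units are placed at the steps in $S$, independent sampling from $\mu$ at the other steps gives an almost surely universal sequence.

**Corollary 3.3** *In each of the following cases, some law tolerates the infinite set $S$ if and only if (3) holds, and a single law tolerates all such sets:*

*(i) RBF networks whose activation satisfies (B);*

*(ii) TDI networks with activation $G(x)=G_1(x_1)\cdots G_d(x_d)$, where each $G_i$ is non-zero, even, and satisfies (B) in dimension one.*

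**Proof** Case (i) follows from Theorems 3.1 and 3.2.

In case (ii), normalize each $G_i$. The normalized TDI units are then the tensor products of one-dimensional RBF units. Draw the $d$ factors independently from heavy-tailed laws. Then $T=T_1\otimes\cdots\otimes T_d$, and $X$ is the sum of the operators $-\log T_i$ acting on separate variables. So (8) holds by the triangle inequality, and the proof of Theorem 3.2 applies unchanged.

For a thick set, apply Lemma 2.6 to $G_1$. Multiply $v$ and $U$ by $G'=G_2\otimes\cdots\otimes G_d$, and let $\tau_z,\delta_t$ act on the first variable only. To obtain (11), apply its one-dimensional form to

$$x_1\longmapsto\int u(x_1,x')G'(x')\,\mathrm dx',$$

whose norm is at most one. The proofs of Lemma 2.7 and Theorem 3.1 then apply unchanged. □

For the most common activation, the failure affects every non-zero target.

**Corollary 3.4** *Let $G$ be a Gaussian, and let the parameters be drawn independently from any density on $\Lambda$. Let $S$ be thick, with $1\notin S$. There is one non-random list of units at the steps in $S$ such that, for each $f\ne0$, we have $\lim\|e_n\|>0$ with probability one.*

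**Proof** Apply Theorem 3.1 to the sequence $g_2,g_3,\ldots$ and the thick set $S-1$. Almost surely, the targets that the modified sequence approximates form a proper closed subspace. Condition on this sequence, and choose $\xi\ne0$ orthogonal to that subspace.

Let $\lambda$ be the parameter of the independent unit $g_1$. The full sequence can approximate $f$ only if $\langle e_1,\xi\rangle=0$, that is,

$$\langle f,\xi\rangle=\langle f,g_\lambda\rangle\langle\xi,g_\lambda\rangle.\tag{15}$$

Both factors on the right are real analytic on $\Lambda$. Neither vanishes identically, by Lemma 2.4. Their product is therefore not identically zero. It tends to zero as $|a|\to\infty$ with $b$ fixed, so it is not constant. Hence (15) holds only on a set of Lebesgue measure zero. □

We can now return to the recurrence property that prompted our question.

**Corollary 3.5** *Assume (A), and identify $\Lambda$ with $(0,1)^{d+1}$ by any homeomorphism. There is a parameter sequence that visits every non-empty open set with bounded gaps, has discrepancy $O(n^{-1}(\log n)^{\max(3,d+1)})$, and is not universal.*

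**Proof** The Halton sequence [15] has discrepancy $O(n^{-1}(\log n)^{d+1})$. Its visits to any non-empty open set include an infinite arithmetic progression of times. Apply Theorem 3.1 to it with $n_j=j+\lfloor\exp(j^{1/3})\rfloor$, which defines a thick set. Since $m(n)\le(\log n)^3$, the discrepancy changes by at most $n^{-1}(\log n)^3$. Since $n_{j+1}-n_j\to\infty$, the gaps remain bounded. □

**Remark 3.6** Corollary 3.5 shows that recurrence with bounded gaps cannot by itself prove [2, Theorem 3.1]. The step in [2] that does not follow is the extraction of a norm-convergent subsequence from the bounded sequence $(e_n)$. The theorem is nevertheless true for independent sampling with full support (compare [3]). Indeed, with no exceptional steps, (13) needs neither (B) nor heavy tails. Together with (14) and $E\langle Te_k,e_k\rangle\to0$, it gives $r\le\vartheta(L)$ for all $L$, so $r=0$.

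Finally, positivity of the density cannot replace the tail condition in Theorem 3.2.

**Proposition 3.7** *Let $G$ have compact support and satisfy (A). For every infinite set $S$, however sparse, there is a positive continuous density on $\Lambda$ that does not tolerate $S$.*

**Proof** Let $G$ vanish outside the ball of radius $r_0$. For $r>r_0$, the function $\tilde H_r$ is supported in $[\log(r-r_0),\log(r+r_0)]$. The length of this interval tends to zero as $r\to\infty$. So we can choose $r_2>r_1>r_0$ such that $H_{r_2}$ is not a multiple of a dilate of $H_{r_1}$. Steps 2 and 3 of Lemma 2.6, applied to this pair, give a function $v$ that vanishes near the origin.

In Lemma 2.7, take $z=0$ and $t_n=-\varepsilon\sum_{j\le m(n)}1/j$. The functions $v_n$ vanish on balls that increase to $R^d$. Hence

$$W(\lambda)=\sum_n\langle g_\lambda,v_n\rangle^2$$

is locally a finite sum. It is continuous and vanishes on a non-empty open set. There is therefore a law $\mu$ with positive continuous density and $\int W\,\mathrm d\mu\le\varepsilon^2$. By (7),

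$$E[1-\ell(v_0)]\le(3M+1)\varepsilon.$$

Take $\varepsilon<1/(3M+1)$, and fix the units (6) by Fubini's theorem. Then $\ell(v_0)>0$ with positive probability. □

## 4. Conclusion

We have determined how many non-random hidden units an incremental random network can absorb. For RBF activations satisfying (B), and for the corresponding even product TDI activations, the criterion is $\sum_j(j^{-1}\log n_j)^2=\infty$. When it holds, heavy-tailed sampling preserves universal approximation, even against units chosen with full knowledge of the past. When it fails, a fixed list of units defeats any given sequence, random or deterministic, by carrying part of the error to ever finer scales. Our proofs do not cover general non-product TDI activations, or exceptional units that are allowed to depend on future random draws.
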